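# On the Approximability of Maximum Likelihood for Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can a polynomial time algorithm approximate the largest probability that a probabilistic automaton (PA) with $s$ states assigns to a given string $w$? Abe and Warmuth showed that the factor $s^{|w|}$ is easy to achieve and that, for $s=2$, the factor $2^{|w|^{1-\alpha}}$ is NP-hard. They asked whether the hardness extends to $2^{(1-\alpha)|w|}$. We prove that the factor $2^{|w|/394}$ is NP-hard for every $s\ge2$, and that $2^{3|w|/4}$ is achievable for $s=2$. Thus, unless **P** = **NP**, the best factor for two states is $2^{\Theta(|w|)}$ and their question has a negative answer. For general $s$ we achieve the factor $O(s/\log s)^{|w|}$, and we show that this is optimal, up to the constant in the base, under the Small-Set Expansion Hypothesis. The same threshold holds for hidden Markov models (HMMs). We also prove that an exponential factor is NP-hard for 2-state HMMs, which settles another of their questions.

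**Keywords.** Probabilistic automata, hidden Markov models, maximum likelihood, hardness of approximation, semidefinite programming, small-set expansion

## 1. Introduction

We study the problem of fitting a probabilistic automaton with a given number of states to a string. This is the *single string maximum likelihood model* (MLM) problem for null constraints of Abe and Warmuth (1992). The alphabet is part of the input and all transitions are allowed. Their main hardness result, Theorem 5.1 of that paper, says that with two states the problem is NP-hard to approximate within $2^{|w|^{1-\alpha}}$, for every $\alpha>0$. Their Theorem 5.2 says that the best 1-state automaton is within $s^{|w|}$ of the best $s$-state automaton.

Measured in code length per letter, these bounds are far apart. The first excludes only an error that tends to zero with the length of the string. The second guarantees an error of $\log_2s$ bits, which is all that $s$ states could ever save. Abe and Warmuth asked whether the hardness can be raised to $2^{(1-\alpha)|w|}$ for every $\alpha>0$, and whether 2-state HMMs are hard as well.

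We know of no later improvement of either bound. The hardness results of Kearns et al. (1994), Terwijn (2002) and Mossel and Roch (2006) use a growing number of states and cryptographic assumptions. The algorithms of Mossel and Roch (2006) and Hsu, Kakade and Zhang (2012) assume that the data come from a nondegenerate HMM. Zubia and Jansen (2026) study the complexity of a different problem, identifiability.

Our first results concern a fixed number of states. For every $s\ge2$, approximation within $2^{|w|/394}$ is NP-hard. It follows that training 2-state PAs is hard even when the example length and the accuracy are both constants. On the other hand, a deterministic polynomial time algorithm achieves $2^{3|w|/4}$ for two states. So the exponent is linear in $|w|$, but its coefficient cannot approach one. We also prove NP-hardness within $2^{c|w|}$, for some $c>0$, for 2-state HMMs.

We then determine the dependence on $s$. We give an algorithm with factor $O(s/\log s)^{|w|}$, and we show that a factor $\Omega(s/\log s)^{|w|}$ is NP-hard under the Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010). The unavoidable loss per letter is then $\log_2s-\log_2\log_2s\pm O(1)$ bits. The hypothesis is used only for this lower bound.

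The proofs build on several earlier ideas. The algorithms construct aggregate Markov models (Saul & Pereira, 1997). They round semidefinite programs using random hyperplanes (Goemans & Williamson, 1995; Nesterov, 1998) and a discrete form of the positive random features of Choromanski et al. (2021). The NP-hardness proofs start from Håstad (2001) and keep Abe and Warmuth's device of frequent control letters that fix the meaning of the states. The reduction from small-set expansion uses randomly permuted tuples of vertices, as do Raghavendra and Steurer (2010) and Raghavendra, Steurer and Tulsiani (2012). Its analysis follows the method of proving a Jensen inequality for correlated variables from a condition on the Hessian (De, Mossel & Neeman, 2013; Neeman, 2014; Mossel & Neeman, 2015). The main new ingredient there is a smoothed log-likelihood of an automaton that satisfies such a condition.

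Section 2 gives the definitions and two basic lemmas, and Section 3 gives the algorithms. Section 4 proves NP-hardness for PAs, and Section 5 proves the lower bound in terms of $s$. Section 6 treats HMMs, and Section 7 lists open problems. Two technical lemmas are proved in Appendix A.

## 2. Preliminaries

Throughout, $w=w_1\ldots w_N$ is the input string, and every letter of the alphabet $\Sigma$ occurs in $w$. We write $\mu(z)$ for the relative frequency of the letter $z$. We let $(X,Y)=(w_t,w_{t+1})$ for a uniformly random $t\in\{1,\ldots,N\}$, where $w_{N+1}=w_1$. Both $X$ and $Y$ have law $\mu$. The variable $Y'$ has law $\mu$ and is independent of $X$. Entropies and divergences use natural logarithms unless bits are specified.

**Definition 2.1 (PAs and HMMs).** *An $s$-state PA $M$ is a family of nonnegative $s\times s$ matrices $M_z$, $z\in\Sigma$, whose sum is row-stochastic. For a string $u=u_1\ldots u_l$ put $M_u=M_{u_1}\cdots M_{u_l}$. The probability $M(u)$ of $u$ from the best initial state is the largest row sum of $M_u$. An HMM is a PA of the form $M_z(i,j)=e_i(z)T(i,j)$, where each $e_i$ is a distribution on $\Sigma$ and $T$ is stochastic.*

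**Definition 2.2 (Approximate MLM problem).** *An algorithm approximates the $s$-state MLM problem within a factor $F$ if, given $w$, it outputs an $s$-state PA $M$ with $M(w)\ge M'(w)/F$ for all $s$-state PAs $M'$. The problem for HMMs is obtained by requiring $M$ and $M'$ to be HMMs.*

The best 1-state PA assigns $w$ the probability $U(w)=\prod_t\mu(w_t)$. Define the *gain* of $M$ by

$$\gamma(M)=\frac1N\ln\frac{M(w)}{U(w)}.$$

Approximation within $\lambda^{|w|}$ means approximation of the best gain within the additive error $\ln\lambda$. The gain of a given PA can be computed to any fixed accuracy in polynomial time. For hardness it therefore suffices to produce a gap in the best gain.

Let $|A|$ be the sum of the entries of a nonnegative matrix $A$, so that $|AB|\le|A||B|$. If $M(w)>0$ we can write

$$M_z=s\mu(z)\beta_zA_z,\qquad \beta_z>0,\quad |A_z|=1.$$

Let $r_z$ and $c_z$ be the vectors of row sums and of column sums of $A_z$. Both are probability vectors. The stochastic condition becomes

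$$E[\beta_Xr_X(i)]=1/s\ \text{ for every state } i,\qquad\text{and hence}\qquad E\beta_X=1.\tag{2.1}$$

Put $\psi(\beta)=\beta-1-\ln\beta\ge0$. Then $E\ln\beta_X=-E\psi(\beta_X)\le0$.

**Lemma 2.1.** *If $w$ is cut into consecutive pieces $u$, then*

$$\gamma(M)\le\frac1N\ln\frac{\prod_u|M_u|}{U(w)}=\ln s-E\psi(\beta_X)+\frac1N\sum_u\ln|A_u|.\tag{2.2}$$

*In particular,*

$$\gamma(M)\le\ln s+E\ln\beta_X+\frac1{2N}\sum_{t<N}\ln\langle c_{w_t},r_{w_{t+1}}\rangle\le \ln s.\tag{2.3}$$

**Proof of Lemma 2.1.** We have $M(w)\le|M_w|\le\prod_u|M_u|$, which gives (2.2). For (2.3), average (2.2) over the two ways of cutting $w$ into pairs, with single letters left at the ends, and use $|A_xA_y|=\langle c_x,r_y\rangle$. □

The next lemma turns a nonnegative kernel of low rank into a model.

**Lemma 2.2.** *Let $\kappa(x,y)=\sum_{i=1}^ka_i(x)b_i(y)$, where the $a_i$ and $b_i$ are nonnegative and $\kappa(X,Y)$ is always positive. One can efficiently construct a $k$-state PA, and a $k^2$-state HMM, with gain at least*

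$$E\ln\kappa(X,Y)-\ln E\kappa(X,Y').$$

**Proof of Lemma 2.2.** Drop the terms with $b_i=0$ and rescale the others so that $Eb_i(Y)=1$. Let $a=\sum_ia_i$ and $M_z(i,j)=\mu(z)b_i(z)a_j(z)/a(z)$. From the initial distribution $a_i(w_N)/a(w_N)$, this PA generates $w$ with probability $U(w)\prod_{t=1}^N\kappa(w_t,w_{t+1})/a(w_t)$. The bound follows from $E\ln a(X)\le\ln Ea(X)=\ln E\kappa(X,Y')$.

For the HMM, let $T=\sum_zM_z$ and take as states the pairs $(i,j)$ with $T(i,j)>0$. The state $(i,j)$ emits $z$ with probability $M_z(i,j)/T(i,j)$ and moves to $(j,l)$ with probability $T(j,l)$. Started in $(i,j)$ with probability $T(i,j)$, this HMM simulates $M$ started in $i$. □

## 3. Approximation algorithms for the maximum likelihood model problem

We have two positive results.

**Theorem 3.1.** *There is an absolute constant $C$ and a deterministic algorithm, polynomial in $|w|$ and $s$, which for $s\ge2$ outputs an $s$-state HMM whose probability on $w$ is within $(Cs/\ln s)^{|w|}$ of that of the best $s$-state PA.*

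**Theorem 3.2.** *The 2-state MLM problem is approximable within $2^{3|w|/4}$ in deterministic polynomial time.*

**Outline of the proofs.** By (2.3), a gain close to $\ln s$ requires consecutive letters to be correlated. A semidefinite program detects this correlation, and Lemma 2.2 converts it into gain. If the correlation is $\rho$, the optimum is at most about $\ln(s\rho)$, while rounding yields a gain of $\Omega(\rho\ln s)-O(1)$. The difference is largest when $\rho$ is of order $1/\ln s$.

**Proof of Theorem 3.1**

If $N\le s$, a chain of $N$ states generates $w$ with probability one. If $s<9$, we output the best 1-state model. So assume $N>s\ge9$, and put $k=\lfloor\sqrt s\rfloor-1$ and $\lambda=\frac18\ln k$.

Let $\rho$ be the value of the following semidefinite program in vectors $u_x,v_y$ of length at most one:

$$\text{maximize } E\langle u_X,v_Y\rangle\quad\text{subject to}\quad\langle u_x,v_y\rangle\ge0\ \text{ for all }x,y,\qquad E\langle u_X,v_{Y'}\rangle\le s^{-1/4}.$$

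We first bound the gain of an arbitrary $s$-state PA $M$ with $M(w)>0$. Let $\tilde r_y=\beta_yr_y/(1+\beta_y)$. Since $E\ln\beta_X\le0$ and $E\ln(1+\beta_X)\le\ln2$, we have

$$E\ln\beta_X\le\tfrac12\ln2+\tfrac12E\ln\frac{\beta_X}{1+\beta_X}.$$

So (2.3) gives

$$\gamma(M)\le\ln(\sqrt2s)+\frac1N\sum_{t<N}\ln\sqrt{\langle c_{w_t},\tilde r_{w_{t+1}}\rangle}.$$

Set $v_y(i)=\sqrt{\tilde r_y(i)}$. Set $u_x(i)=\sqrt{c_x(i)}$ if $c_x(i)\ge s^{-1/2}$, and $u_x(i)=0$ otherwise. Then $\sum_iu_x(i)\le s^{1/4}$, and $Ev_Y(i)\le s^{-1/2}$ by (2.1). These vectors are therefore feasible. Moreover $\langle c_x,\tilde r_y\rangle\le\langle u_x,v_y\rangle^2+s^{-1/2}$. Add the term $\ln1$ to the sum above, apply Jensen's inequality, and use $1/N\le s^{-1/4}$. The result is

$$\gamma(M)\le\ln(\sqrt2s)+\ln(\rho+2s^{-1/4}).\tag{3.1}$$

Next we round an optimal solution of the program. Take an integer $m\ge\max\{2\lambda,\lambda^2\}$. Form $\tilde u_x$ and $\tilde v_y$ by repeating every coordinate $m$ times and multiplying by $\sqrt{\lambda/m}$. For a sign vector $g$ define the nonnegative functions

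$$a_g(x)=\prod_j(1+g_j\tilde u_x(j)),\qquad b_g(y)=\prod_j(1+g_j\tilde v_y(j)).$$

For uniformly random $g$, the mean of $a_g(x)b_g(y)$ is $\kappa(x,y)=\prod_j(1+\tilde u_x(j)\tilde v_y(j))$. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$,

$$\lambda\langle u_x,v_y\rangle-1\le\ln\kappa(x,y)\le\lambda\langle u_x,v_y\rangle.$$

Hence $E\ln\kappa(X,Y)\ge\lambda\rho-1$. Since $e^{\lambda t}\le1+e^\lambda t$ on $[0,1]$, we also have $E\kappa(X,Y')\le2$. The second moment of $a_g(x)b_g(y)$ is at most $E_g\exp(2\langle g,\tilde u_x+\tilde v_y\rangle)\le e^{8\lambda}=k$.

Let $\hat\kappa(x,y)$ be the average of $a_g(x)b_g(y)$ over $k$ independent sign vectors. The quantity

$$E\,(\hat\kappa-\kappa)^2(X,Y)+E\,(\hat\kappa-\kappa)^2(X,Y')$$

has expectation at most 2. It is a sum of polynomially many products of factors that each involve one sign. The method of conditional expectations therefore finds signs for which it is at most 2.

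Apply Lemma 2.2 to $1+\hat\kappa$, which has $k+1\le\sqrt s$ terms. As $\ln(1+\hat\kappa)\ge\ln\kappa-|\hat\kappa-\kappa|$, we obtain an HMM with at most $s$ states and gain at least

$$\lambda\rho-1-\sqrt2-\ln(3+\sqrt2)>\lambda\rho-4.$$

Apply $\ln t\le t-1$ to $t=\lambda(\rho+2s^{-1/4})$, and note that $2\lambda s^{-1/4}<1/2$. This bounds the right side of (3.1) by $\ln(s/\lambda)+\lambda\rho$. The error in the gain is thus at most $\ln(s/\lambda)+4$, where $\lambda=\Omega(\ln s)$. The program is bounded and strictly feasible, and carrying out the computation to polynomially many bits adds at most 1 to the error. □

**Proof of Theorem 3.2**

Up to renaming letters there are finitely many strings with $N<1000$, and we treat them by table lookup. Assume $N\ge1000$.

For $f:\Sigma\to\mathbf R$ let $V(f)$ be the variance of $E[f(X)\mid Y]$. This is a positive semidefinite quadratic form whose coefficients have total absolute value at most 2. Let $v^2$, with $v\ge0$, be its maximum on $[-1,1]^\Sigma$. By convexity the maximum is attained at a sign function.

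Nesterov (1998) proved the following for any positive semidefinite form. If the unit vectors $u_x$ solve its semidefinite relaxation, $g$ is standard Gaussian and $\sigma(x)=\operatorname{sign}\langle g,u_x\rangle$, then $EV(\sigma)\ge\frac2\pi v^2$.

To derandomize this, replace $g$ by the normalized sum of $l$ independent draws from a 4-wise independent space of sign vectors. Such spaces of polynomial size are explicit (Alon, Babai & Itai, 1986). Each draw has identity covariance, and its projection on a unit vector has fourth moment at most 3. By Lyapunov's central limit theorem, $E\sigma(x)\sigma(x')$ tends to its Gaussian value as $l\to\infty$. The convergence is uniform over the vectors and the dimension, as one sees by passing to subsequences along which $\langle u_x,u_{x'}\rangle$ converges. A constant $l$ therefore suffices to find, by enumeration, a sign function with $V(\sigma)\ge\frac2\pi v^2-0.002$.

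For each value $i$ of $\sigma$, let $a_i$ be the indicator of $\sigma=i$, and let $b_i(y)=\Pr[\sigma(X)=i\mid Y=y]/\Pr[\sigma(X)=i]$. By Lemma 2.2 and Pinsker's inequality we obtain a 2-state PA with gain at least

$$I(\sigma(X);Y)\ge\tfrac12V(\sigma)\ge v^2/\pi-0.001.\tag{3.2}$$

Now let $M$ be optimal, with states 0 and 1. Put $f(x)=c_x(0)-c_x(1)$, $h(y)=r_y(0)-r_y(1)$ and $b=|Eh(Y)|$. Then $\langle c_x,r_y\rangle=(1+f(x)h(y))/2$, and $Ef(X)h(Y)\le v+b$ by Cauchy–Schwarz. By (2.1), $\beta\mu$ is a distribution under which $h$ has mean zero. Pinsker's inequality thus gives $-E\ln\beta_X\ge b^2/2$. By (2.3) and Jensen's inequality,

$$\gamma(M)\le\ln2-\frac{b^2}2+\frac12\ln\Big(\frac{1+v+b}2+\frac1N\Big).$$

Subtract (3.2) and use $\ln t\le\ln\frac78+\frac87t-1$. The error is at most

$$\frac12\ln\frac72-\frac3{14}+\Big(\frac{2b}7-\frac{b^2}2\Big)+\Big(\frac{2v}7-\frac{v^2}\pi\Big)+\frac4{7N}+0.001.$$

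The two bracketed terms are at most $2/49$ and $\pi/49$. The total is less than $0.519$, which is less than $\frac34\ln2$. □

## 4. Computational complexity for a fixed number of states

The next theorem replaces the factor $2^{|w|^{1-\alpha}}$ of Abe and Warmuth by an exponential one.

**Theorem 4.1.** *For every fixed $s\ge2$, it is NP-hard to approximate the $s$-state MLM problem within $2^{|w|/394}$.*

In their training problem, the algorithm receives independent examples from an arbitrary distribution on $\Sigma^n$. It must output a PA, with an initial distribution, whose Kullback–Leibler divergence is within a given accuracy of the best possible. Their hardness result lets the example length grow. Here only the alphabet grows.

**Corollary 4.1.** *Fix $s\ge2$. Unless* **RP** = **NP**, *no algorithm running in time polynomial in the alphabet size trains $s$-state PAs on examples of length $197s$ to an accuracy of $s/2$ bits with probability $2/3$.*

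**Outline of the proof of Theorem 4.1.** We reduce from linear equations modulo 2. An equation is tested by five letters. The first variable sets a bit of the state, the second flips it or not, and the third reads it. Between them stand two control letters, each of which flips the bit or not. If the system is far from satisfiable, the average weight of a test is bounded by the square of the largest entry of the average control matrix, up to a small error. The rest of the string consists of short pieces that make a large entry expensive.

**Proof of Theorem 4.1**

Håstad (2001) proved the following for every $\epsilon>0$. Given equations $x_1\oplus x_2\oplus x_3=h$, each in three distinct variables, it is NP-hard to distinguish the case in which some assignment satisfies a fraction at least $1-\epsilon$ (YES) from the case in which none satisfies more than $\frac12+\epsilon$ (NO). We take $\epsilon$ small in terms of $s$, and list each equation in all six orders of its variables.

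In the NO case, all functions $f_1,f_2,f_3$ from the variables to $[-1,1]$ satisfy

$$\big|E\,(-1)^hf_1(x_1)f_2(x_2)f_3(x_3)\big|\le9\epsilon,\tag{4.1}$$

where the average is over the list. Indeed, for $f_1=f_2=f_3$ the average is an odd multilinear polynomial, so its absolute value is at most $2\epsilon$. The polarization identity for symmetric trilinear forms then loses a factor $3^3/3!$.

For each $j\in\mathbf Z_s$ the alphabet contains an *anchor* $a_j$, two *control letters* $g_0^j,g_1^j$, and three letters for every variable, one for each position in an equation. Fix $j$, omit it from the notation, and write $p_0=a_j$ and $p_1=a_{j+1}$. The *unit* for an equation, a bit $b$ and the index $j$ is

$$(p_0p_0)^{36}\,(p_0g_0p_0)^4\,(x_1\,g_b\,x_2\,g_{b\oplus h}\,x_3)\,(p_1p_1)^{36}\,(p_1g_0p_1)^4\,\big[(p_1g_1p_0)(p_0g_1p_1)\big]^4.$$

The parentheses mark the pieces, and the piece of length five is the *test*. A unit has 197 letters and contains each of its two anchors 88 times. A *round* is the concatenation of the units for $j=0,\ldots,s-1$, with the same equation and bit. The string $w$ has one round for every listed equation and every bit. Note that $s\mu(a_j)=176/197$.

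Put $\gamma^*=\ln s-\frac{19}{197}\ln2$, and let $H(\epsilon)$ be the binary entropy. Since $0.7<2^{-1/2}$, the theorem follows from the next lemma.

**Lemma 4.1.** *For sufficiently small $\epsilon$ the following hold.*

1. *In the YES case, some $s$-state PA has $197(\gamma(M)-\gamma^*)\ge-H(\epsilon)$.*
2. *In the NO case, every $s$-state PA has $197(\gamma(M)-\gamma^*)\le\ln0.7$.*

**Proof of Lemma 4.1, part 1.** Let $\alpha$ be the assignment. For the letters with index $j$, identify the bit $i$ with the state $j+i$. The nonzero entries of the matrices $A_z$ are as follows.

- The anchor $a_j$ has entry 1 at $(0,0)$.
- The control letter $g_b$ has entry $1/2$ at $(i,i\oplus b)$, for $i=0,1$.
- A variable $x$ in first position has entry $1-\epsilon$ at $(0,\alpha(x))$ and entry $\epsilon$ at $(0,1\oplus\alpha(x))$.
- A variable $x$ in second position has entry $1/2$ at $(i,i\oplus\alpha(x))$, for $i=0,1$.
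- A variable $x$ in third position has entry 1 at $(\alpha(x),1)$.

Let $M_z=s\mu(z)A_z$. These matrices have total mass $s$, and the construction is invariant under $j\mapsto j+1$. So every row of $\sum_zM_z$ sums to one.

Each unit has a path from state $j$ to state $j+1$. Its weight under $A$ is $2^{-19}(1-\epsilon)$ if the equation is satisfied, and $2^{-19}\epsilon$ otherwise. These paths join to form a path for $w$, which proves part 1.

**Proof of Lemma 4.1, part 2.** Assume $M(w)>0$ and fix $j$. Write $c_i,r_i,\beta_i$ for the quantities belonging to $p_i$, and let $\omega_i=\langle c_i,r_i\rangle$. Let $\theta$ be the average of $|A_u|$ over the tests with index $j$. By (2.2), the concavity of the logarithm and $\psi\ge0$, the quantity $197(\gamma(M)-\gamma^*)$ is at most the average over $j$ of $\ln F$, where

$$F=2^{19}\,\theta\,\prod_{i}\big(\omega_ie^{-2\psi(\beta_i)}\big)^{36}\prod_{i,i'}\big(c_i^{\mathsf T}A_{g_{i\oplus i'}}r_{i'}\big)^4.$$

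Here $i$ and $i'$ range over $\{0,1\}$. We show that $F\le0.7$. All factors other than $2^{19}$ are at most one, so we may assume $\omega_0,\omega_1>1/2$.

Both $c_i$ and $r_i$ then have a coordinate that is at least $\omega_i$, and it is the same coordinate $k_i$. For if $c_i(k)>\frac12>r_i(k)$, we would have $\omega_i\le c_i(k)r_i(k)+(1-c_i(k))(1-r_i(k))<\frac12$.

Suppose first that $k_0=k_1$. Then (2.1) gives $\beta_0\omega_0+\beta_1\omega_1\le197/176$. Also $e^{-2\psi(\beta)}=\beta^2e^{2-2\beta}\le e\beta/2$. Hence

$$\prod_i\omega_ie^{-2\psi(\beta_i)}\le\Big(\frac{197e}{704}\Big)^2<0.6,$$

and $F\le2^{19}(0.6)^{36}<0.7$.

Suppose now that $k_0\ne k_1$. Write $A_{g_b}=P+(-1)^bQ$. The matrix $P$ is nonnegative with $|P|=1$, and the absolute values of the entries of $Q$ sum to at most one. Let $m=P(k,l)$ be the largest entry of $P$. Averaging a test over $b$ gives

$$c_{x_1}^{\mathsf T}PA_{x_2}Pr_{x_3}+(-1)^hc_{x_1}^{\mathsf T}QA_{x_2}Qr_{x_3}.$$

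The first term is at most $m^2$. Expanding the second in the entries of $Q$ and applying (4.1) shows that its average is at most $9\epsilon$. As $m\ge s^{-2}$, we obtain $\theta\le1.01m^2$ for small $\epsilon$.

Put $t_{ii'}=c_i^{\mathsf T}Pr_{i'}$ and $\delta=1-\min\{\omega_0,\omega_1\}$. Since $A_{g_b}\le2P$ entrywise,

$$F\le8.08\,m^2(1-\delta)^{36}\prod_{i,i'}(4t_{ii'})^4.\tag{4.2}$$

Because $k_0\neq k_1$, at every state one of $c_0,c_1$ is at most $\delta$, and so is one of $r_0,r_1$. Choose $i_1,i_2$ with $c_{1-i_1}(k)\le\delta$ and $r_{1-i_2}(l)\le\delta$. Let $\lambda_{i_1i_2}=3$, and let $\lambda_{ii'}=9/2$ for the other three pairs. Consider

$$2\cdot3m+4\sum_{i,i'}\lambda_{ii'}t_{ii'}$$

as a linear form in $P$. The coefficient of $P(k,l)$ is at most $6+12+18(2\delta+\delta^2)=18(1+\delta)^2$. Every other coefficient is also at most $18(1+\delta)^2$. So the value of the form is at most $18(1+\delta)^2$, and the inequality of arithmetic and geometric means for 18 numbers gives

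$$(3m)^2\prod_{i,i'}(\lambda_{ii'}t_{ii'})^4\le(1+\delta)^{36}.$$

Substituting in (4.2), we conclude that

$$F\le\frac{8.08}9\Big(\frac43\Big)^4\Big(\frac89\Big)^{12}<0.7.$$

This proves Lemma 4.1 and Theorem 4.1. □

**Proof of Corollary 4.1.** Let the target distribution be that of a uniformly random round. In part 1 of Lemma 4.1 the path of every round starts at state 0. Part 2 bounds $\prod_u|M_u|$, and no piece crosses the boundary of a round. Both estimates therefore apply to the product of the probabilities of the rounds. The best expected log-likelihoods in the two cases differ by more than $s/2$ bits.

Draw examples by rejection sampling, giving up with probability at most $0.1$, and run the training algorithm. Accept if the expected log-likelihood of its output exceeds the bound for the NO case. This never accepts a NO instance, and it accepts a YES instance with probability more than $1/2$. □

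## 5. The optimal dependence on the number of states

For a regular graph on $V$, the *density* of $S\subseteq V$ is $|S|/|V|$. Its *expansion* is the probability that a random neighbor of a random vertex of $S$ lies outside $S$.

**Small-Set Expansion Hypothesis** (Raghavendra & Steurer, 2010). *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish regular graphs in which some set of density $\delta$ has expansion at most $\eta$ (YES) from those in which every set of density $\delta$ has expansion at least $1-\eta$ (NO).*

Here $\delta|V|$ is an integer, and we may assume that it is at least 2. The following theorem matches Theorem 3.1 when $K=s$. It also limits what an algorithm can gain from additional states.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Assume the Small-Set Expansion Hypothesis, and fix $K\ge s\ge2$ with $\ln K\le cs$. Then it is NP-hard to find a $K$-state PA whose probability on $w$ is within $(cs/\ln K)^{|w|}$ of that of the best $s$-state HMM.*

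**Outline of the proof of Theorem 5.1.** A letter is a long shuffled list of colored vertices. The letters come in blocks of length about $\ln K$. Within a block, a fraction of order $1/\ln K$ of the entries are neighbors of common hidden vertices, and the others are decoys.

If a small set does not expand, an HMM can use as its state the color of a hidden vertex in that set. Each letter narrows this color down to about $\ln K$ candidates, so the gain is about $\ln(s/\ln K)$. If all small sets expand, the letters of a block behave like weakly correlated Gaussian variables, and we show that $K$ states gain only a constant per letter.

**Proof of Theorem 5.1**

Put $L=\lceil\ln K\rceil+1$ and $d=4L+5$. Let $\eta\le e^{-s}$ be sufficiently small in terms of $s$ and $K$. Take $\delta$ from the hypothesis, and let $n=\lceil ds/\delta\rceil$.

A *token* consists of a vertex, a *rank* in $\{1,\ldots,s\}$ and a *color* in $\{1,\ldots,s\}$. A *step* from a token replaces its vertex by a random neighbor and keeps the rank and the color. Let $\Omega$ be the set of tokens, and let $\Sigma=\Omega^{2n}$.

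Draw an $L\times2n$ array of tokens with independent columns, as follows. Each of the first $n$ columns is *linked* with probability $1/d$. The entries of a linked column are $L$ independent steps from one uniformly random token, its *source*. All other columns consist of independent uniform tokens. Permute each row independently and uniformly at random. The rows $Y_1\ldots Y_L$ form a *block*.

The string $w$ lists one block for each of the equally likely outcomes of the underlying random choices. Its length is polynomial because $n$ and $L$ are constants. The letter distribution $\mu$ is uniform.

*The YES case.* Let $S$ be the set of small expansion. For a color $i$ and a letter $y$, let $f_i(y)$ be $s^2/(2n\delta)$ times the sum of $2^{-\text{rank}}$ over the tokens of $y$ with color $i$ and vertex in $S$. Then $E_\mu f_i\le1$, and $s^2/(2n\delta)\ge s/(4d)$.

Take the HMM whose states are the colors, with

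$$e_i(y)=\mu(y)\frac{1+f_i(y)}{1+E_\mu f_i},\qquad T(i,j)=\frac12\mathbf 1[i=j]+\frac1{2s}.$$

We bound its probability on $w$ from below by a single path. In each block, among the linked columns with source vertex in $S$, select the first one of least rank, and call this rank $R$. The path stays at the color $i$ of that column throughout the block. If there is no such column, it stays at $i=1$.

For $j\le s$, the probability that there is no such column of rank at most $j$ is $(1-\delta j/(ds))^n\le e^{-j}$. So a column is selected with probability at least $1-e^{-s}$. Setting $R=0$ when none is selected, we have $ER\le2$.

The selected source vertex is uniform in $S$. Hence, for each $t$, with probability at least $1-e^{-s}-\eta$ a column is selected and its entry in row $t$ has its vertex in $S$. In that event $f_i(Y_t)\ge2^{-R}s/(4d)$. It follows that

$$E\ln(1+f_i(Y_t))\ge(1-2e^{-s})\ln s-\ln(16d)\ge\ln\frac s{16d}-1.$$

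The transitions of a block have probability at least $2^{-L}/s$, and $\ln s\le L$. The normalization of $e_i$ costs at most a factor 2 per letter. The gain is therefore at least

$$\ln\frac s{64d}-2.\tag{5.1}$$

*The NO case.* We use two lemmas, which are proved in Appendix A. For a function $\Psi$ of $L$ matrices, let $\Psi_{ab}$ denote its second derivative in the arguments $a$ and $b$, viewed as a bilinear form.

**Lemma 5.1.** *There is a smooth function $\Psi$ of $L$ entrywise positive $K\times K$ matrices such that:*

1. $\ln|B_1\cdots B_L|\le\Psi(B_1,\ldots,B_L)\le\ln|B_1\cdots B_L|+\ln K$.
2. *$\Psi$ is concave in each argument separately.*
3. *At every point, and for all real matrices $\Delta_1,\ldots,\Delta_L$,*
$$\sum_t\Psi_{tt}[\Delta_t,\Delta_t]+\frac1d\sum_{a\ne b}\Psi_{ab}[\Delta_a,\Delta_b]\le0.$$

Let $\mathcal B$ be the set of $K\times K$ matrices with entries in $[1/K,K+1]$, and let $\|\cdot\|$ be the Frobenius norm.

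**Lemma 5.2.** *Suppose the graph is a NO instance. For $t=1,\ldots,L$, let $B_t\in\mathcal B$, and let $\phi_t$ be a matrix-valued function on $\Omega$ with mean zero, with $B_t+\phi_t\in\mathcal B$ everywhere, and with $E\|\phi_t\|^2\le4K^4\delta$. If $(y_1,\ldots,y_L)$ is distributed as one of the first $n$ columns, then*

$$E\,\Psi\big(B_1+\phi_1(y_1),\ldots,B_L+\phi_L(y_L)\big)\le\Psi(B_1,\ldots,B_L)+O(\eta^{1/18}\delta),$$

*where the implied constant depends only on $s$ and $K$.*

Let $M$ be any $K$-state PA. We first truncate its matrices. With $J$ the all-ones matrix, put

$$\theta_y=1+\frac{|M_y|}{K\mu(y)},\qquad B(y)=\frac{M_y}{\theta_y\mu(y)}+\frac JK.$$

Then $B(y)\in\mathcal B$ and $E_\mu\theta=2$, and the row sums of $\bar B=E_\mu B$ are at most 2. Cutting $w$ into blocks and using part 1 of Lemma 5.1, we obtain

$$L\gamma(M)\le L\ln2+E\,\Psi(B(Y_1),\ldots,B(Y_L)).\tag{5.2}$$

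For $0\le j\le n$, let $B_t^j$ be the conditional expectation of $B(Y_t)$ given the first $j$ columns of the unpermuted array. Thus $B_t^0=\bar B$. Given the first $n$ columns, the letters $Y_t$ are independent. By part 2 of Lemma 5.1, the expectation in (5.2) is at most $E\,\Psi(B_1^n,\ldots,B_L^n)$.

Fix the first $j-1$ columns. Then $B_t^j=B_t^{j-1}+\phi_t(y_t)$, where $(y_1,\ldots,y_L)$ is column $j$ and $\phi_t$ has mean zero. After averaging over the permutation, $B(Y_t)$ is a symmetric function of the remaining $2n-j+1>n$ tokens of row $t$, which are independent and uniform. Its centered projections onto the individual tokens are orthogonal, and by symmetry each is a copy of $\phi_t$. Hence

$$E\|\phi_t\|^2\le K^2(K+1)^2/n\le4K^4\delta.$$

So Lemma 5.2 applies at each of the $n$ steps. The total error is $O(n\eta^{1/18}\delta)=O(\eta^{1/18})$, which is at most 1 for small $\eta$. Finally, $\Psi(\bar B,\ldots,\bar B)\le\ln(2^LK)+\ln K$. Therefore

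$$\gamma(M)\le2\ln2+\frac{2\ln K+1}L<4.\tag{5.3}$$

Since $d\le23\ln K$, the gap between (5.1) and (5.3) exceeds $\ln(s/\ln K)-14$. The theorem holds with $c=e^{-14}$. □

## 6. Application to hidden Markov models

The algorithm of Theorem 3.1 outputs an HMM, and the good model in Theorem 5.1 is an HMM. The two theorems thus give the same threshold for both kinds of model.

**Corollary 6.1.** *The $s$-state MLM problem for HMMs is approximable within $(Cs/\ln s)^{|w|}$ in polynomial time. Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate within $(cs/\ln s)^{|w|}$ for every sufficiently large fixed $s$.*

Two states need a separate argument, because the tests of Section 4 use letters that permute the states in different ways. A 2-state HMM has no such letters.

**Theorem 6.1.** *There is $c'>0$ such that it is NP-hard to approximate the 2-state MLM problem for HMMs within $2^{c'|w|}$.*

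**Proof of Theorem 6.1**

The *value* of a loopless graph is the maximum, over sign functions $\sigma$ on its vertices, of the average of $-\sigma(x)\sigma(y)$ over its edges. By multilinearity, allowing values in $[-1,1]$ does not change the maximum. By the gap hardness of Max-Cut (Håstad, 2001), there are constants $\kappa\ge0$ and $\zeta>0$ such that it is NP-hard to distinguish value at least $\kappa+\zeta$ (YES) from value at most $\kappa$ (NO). We may assume the graph is connected, by identifying one vertex from each component.

Fix a small rational $\rho>0$, and then a much smaller $\tau$ with $1/\tau$ an integer. Below, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero with $\tau$, uniformly in the graph and the HMM.

The alphabet consists of the letters $\pm1$ and the vertices of two copies of the graph. Let $P_0$ be the stationary Markov chain on $\pm1$ with transition matrix $T_0(i,j)=(1-\rho ij)/2$. We take $w=w_aw_b$, where the two parts are as follows.

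- The string $w_a$ consists of blocks $u$ of length $L=3/\tau^2$ whose empirical distribution is exactly $P_0$.
- The string $w_b$ repeats a closed walk that traverses every edge of the first copy once in each direction. It then does the same, equally often, in the second copy.

Choose the numbers of repetitions so that $|w_b|=\tau|w_a|$, and define

$$\Gamma(M)=\frac1{|w_a|}\ln\frac{M(w)}{U(w_b)\prod_uP_0(u)}-\tau\ln\tau+\tau.$$

*The YES case.* Let $\sigma$ be a best sign function on the first copy and its negative on the second. Use the states $\pm1$ and the matrix $T_0$. State $i$ emits the letter $i$ with probability $1-\tau$. It emits each vertex $x$ with $\sigma(x)=i$ with probability $2\tau$ times the frequency of $x$ in $w_b$. Multiplying along the path determined by $w$ gives

$$\Gamma(M)\ge\tau\big(\rho(\kappa+\zeta)-O(\rho^2)-o(1)\big).\tag{6.1}$$

*The NO case.* Let $M$ be a 2-state HMM with $\Gamma(M)\ge0$. Write $e_i(x)=m_x(1+ih_x)$ for vertices $x$, with $|h_x|\le1$, and let $m=\sum_xm_x\le1$. Note that $\prod_xm_x\le m^{|w_b|}U(w_b)$, where the product runs over the letters of $w_b$.

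Let $LD$ be the divergence $E_{P_0}\ln(P_0(u)/\bar M(u))$ on blocks, where $\bar M$ is $M$ started from the uniform distribution. Since $M(u)\le2\bar M(u)$,

$$\frac1{|w_a|}\ln\frac{M(w_a)}{\prod_uP_0(u)}\le\frac{\ln2}L-D.\tag{6.2}$$

We have $M(w)\le M(w_a)M(w_b)$ and $M(w_b)\le2^{|w_b|}U(w_b)$. So $\Gamma(M)\ge0$ implies $D=o(1)$.

We claim that, after renaming the states, $T=T_0+o(1)$ and $e_i(i)=1-o(1)$. Apply the chain rule to groups of three letters, and then the joint convexity of the divergence. This yields an initial distribution $\nu$ for which the divergence on strings of length three is at most $3D$. The parameters $\nu$, $T$ and $e_i(\pm1)$ range over a compact set that does not depend on the graph. It therefore suffices to prove the claim when this divergence is zero. In that case

$$P_0(xyz)=\sum_ia_x(i)\,e_i(y)\,b_z(i)\qquad(x,y,z=\pm1),$$

where $a_x(i)=\sum_j\nu(j)e_j(x)T(j,i)$ and $b_z(i)=\sum_jT(i,j)e_j(z)$. Summing over $y$ gives the nonsingular matrix $(1+\rho^2xz)/4$. So the matrices $a$ and $b$ are nonsingular, and each state emits one of the letters $\pm1$. For fixed $y$ the matrix $P_0(xyz)$ has rank one, so exactly one state emits $y$. Name that state $y$. The eight strings have positive probabilities summing to one, which forces $e_y(y)=1$ and then $T=T_0$. This proves the claim.

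By the claim, the conditional distribution of the next state of $\bar M$ after a prefix ending in $x=\pm1$ is $T_0(x,\cdot)+o(1)$. Under $P_0$ its mean is within $o(1)$ of uniform. Each term in the chain rule for $LD$ is at least the conditional probability that $\bar M$ emits a vertex. Hence

$$D\ge(1-o(1))\,m.\tag{6.3}$$

Now write $w_b=x_1x_2\ldots$, start $M$ in the best state, and let $p_t$ be the conditional mean of the state that emits $x_t$, given the earlier letters. The conditional probability of $x_t$ is $m_{x_t}(1+p_th_{x_t})$, and

$$p_{t+1}=-\rho\,\frac{p_t+h_{x_t}}{1+p_th_{x_t}}+o(1).$$

For $t\ge2$ this gives $|p_t|\le\rho+o(1)$, and so $p_{t+1}=-\rho h_{x_t}+O(\rho^2)+o(1)$. As the graph has value at most $\kappa$,

$$\frac1{|w_b|}\ln\frac{M(w_b)}{U(w_b)}\le\ln m+\rho\kappa+O(\rho^2)+o(1).\tag{6.4}$$

The maximum over $m$ of $\tau\ln m-(1-o(1))m$ is $\tau\ln\tau-\tau+o(\tau)$. Thus (6.2)–(6.4) give

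$$\Gamma(M)\le\tau\big(\rho\kappa+O(\rho^2)+o(1)\big).$$

This bound holds trivially if $\Gamma(M)<0$. For suitable constants $\rho$ and $\tau$ it is smaller than (6.1) by at least $\tau\rho\zeta/2$. Since $|w|\le2|w_a|$, the theorem follows. □

## 7. Concluding remarks

Theorems 3.2 and 6.1 settle the fourth and third of the complexity questions listed by Abe and Warmuth. They also asked whether approximability of the single string problem within $2^{(1-\alpha)|w|}$, for some $\alpha>0$, implies polynomial trainability. By Theorem 3.2 and their hardness result for training, it does not, unless **RP** = **NP**.

Two gaps remain. First, for 2-state PAs we have located the best achievable loss per letter only between $1/394$ and $3/4$ of a bit, assuming **P** ≠ **NP**. We do not expect either constant to be sharp. Second, the lower bound that grows with $s$ rests on the Small-Set Expansion Hypothesis. Is a factor $s^{\Omega(|w|)}$ NP-hard for large fixed $s$ without it?

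## A. Proofs of technical lemmas

**Proof of Lemma 5.1.** For a path $\xi=(\xi_0,\ldots,\xi_L)$ of states, let $W(\xi)=\prod_tB_t(\xi_{t-1},\xi_t)$. For a distribution $q$ on paths, let $q_m$ be the law of $\xi_m$. With $H$ denoting entropy, define

$$\Psi(B_1,\ldots,B_L)=\max_q\Big\{E_q\ln W+H(q)+\frac1{L+1}\sum_{m=0}^LH(q_m)\Big\}.$$

Without the last term the maximum is $\ln\sum_\xi W(\xi)=\ln|B_1\cdots B_L|$. The last term lies in $[0,\ln K]$. This proves part 1.

The objective is strictly concave in $q$. Its maximizer is everywhere positive, because $H(q)$ has infinite inward slope at the boundary of the simplex and the other terms are concave. From now on $q$ is the maximizer. The first order condition reads

$$q(\xi)\propto W(\xi)\prod_mq_m(\xi_m)^{-1/(L+1)}.$$

So $\xi$ is a Markov chain under $q$.

Work in $L^2(q)$, and write $\bar h=h-E_qh$. Let $\Pi_m$ be conditional expectation given $\xi_m$, and let $\Pi=\frac1{L+1}\sum_m\Pi_m$. For $E_q\varphi=0$, the second derivative of the objective in the direction $q\varphi$ is $-\langle\varphi,(I+\Pi)\varphi\rangle$, which is negative definite. By the implicit function theorem, the maximum is a smooth function of the vector $\ln W$. Its gradient is $q$, and its second derivative in a direction $h$ is $\langle\bar h,(I+\Pi)^{-1}\bar h\rangle$.

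Let $h_t(\xi)=\Delta_t(\xi_{t-1},\xi_t)/B_t(\xi_{t-1},\xi_t)$. The chain rule gives

$$\Psi_{ab}[\Delta_a,\Delta_b]=\langle\bar h_a,(I+\Pi)^{-1}\bar h_b\rangle-\mathbf 1[a=b]\,E_qh_a^2.$$

Since $0\preceq\Pi\preceq I$, we have $(I+\Pi)^{-1}\preceq I-\Pi/2$. Therefore

$$\Psi_{tt}[\Delta_t,\Delta_t]\le-\tfrac12\langle\bar h_t,\Pi\bar h_t\rangle\le0,\tag{A.1}$$

which proves part 2. From $(I+\Pi)^{-1}\preceq I$ we also get

$$\sum_{a,b}\Psi_{ab}[\Delta_a,\Delta_b]\le2\sum_{a<b}\langle\bar h_a,\bar h_b\rangle.\tag{A.2}$$

For $a<b$, take the midpoint $m=\lfloor(a+b)/2\rfloor$, so that $a\le m\le b-1$. By the Markov property, $h_a$ and $h_b$ are independent given $\xi_m$. Hence

$$2\langle\bar h_a,\bar h_b\rangle=2\langle\Pi_m\bar h_a,\Pi_m\bar h_b\rangle\le\langle\bar h_a,\Pi_m\bar h_a\rangle+\langle\bar h_b,\Pi_m\bar h_b\rangle.$$

A given term $\langle\bar h_t,\Pi_m\bar h_t\rangle$ arises from at most two pairs, since the other index must be $2m-t$ or $2m-t+1$. With $Z=\sum_t\langle\bar h_t,\Pi\bar h_t\rangle$, the right side of (A.2) is thus at most $2(L+1)Z$.

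The expression in part 3 is $1-1/d$ times the sum of the left sides of (A.1), plus $1/d$ times the left side of (A.2). It is therefore at most

$$\Big(-\frac{d-1}{2d}+\frac{2(L+1)}d\Big)Z,$$

which is zero because $d=4L+5$. □

**Proof of Lemma 5.2.** Let $G$ denote averaging over one step, for functions of vertices or of tokens. Inner products and the norm $\|\cdot\|_2$ refer to the uniform distribution. Implied constants depend only on $s$ and $K$.

We begin with the consequence of expansion that we need. If $R\subseteq V$ has density at most $m\delta$, where $m\ge1$, then

$$\langle\mathbf 1_R,G\mathbf 1_R\rangle\le2m^2\eta\delta.\tag{A.3}$$

If the density is at most $\delta$, this follows by enlarging $R$ to density $\delta$. Otherwise, take a random subset of $R$ of density $\delta$. It contains any given pair of vertices of $R$ with probability at least $1/(2m^2)$, and (A.3) follows again.

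For such an $R$, let $R'$ be the set where $G\mathbf 1_R>\eta^{1/3}$. By Markov's inequality, $R\cup R'$ has density at most $2m\eta^{-1/3}\delta$. Applying (A.3) to $R\cup R'$ gives

$$\|G\mathbf 1_R\|_2^2\le\eta^{1/3}m\delta+\langle\mathbf 1_{R'},G\mathbf 1_R\rangle\le9m^2\eta^{1/3}\delta.\tag{A.4}$$

Put $\tau=\eta^{1/18}$. Let $Q\subseteq\Omega$ be the set of tokens at which $\|\phi_t\|>\tau$ for some $t$. Both $Q$ and its projection to $V$ have density $O(\delta/\tau^2)$. So (A.4) gives

$$\|G\mathbf 1_Q\|_2^2=O(\tau^2\delta).\tag{A.5}$$

For $a\ne b$, the probability that $y_a$ and $y_b$ both lie in $Q$ is $\|G\mathbf 1_Q\|_2^2$ in a linked column. In an unlinked column it is $(EG\mathbf 1_Q)^2$, which is no larger. Let $\phi_t'$ equal $\phi_t$ outside $Q$ and zero on $Q$.

Write $\Delta_t=\phi_t(y_t)$, and let $D_t$ be the change in $\Psi$ when only the argument $B_t$ is replaced by $B_t+\Delta_t$. With derivatives taken at $B=(B_1,\ldots,B_L)$, we have

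$$\Psi(B+\Delta)-\Psi(B)=\sum_tD_t+\sum_{a<b}\Psi_{ab}[\Delta_a,\Delta_b]+O\Big(\sum_{a\ne b}\|\Delta_a\|^2\|\Delta_b\|\Big).\tag{A.6}$$

To see this, expand the left side as the sum of the mixed differences of $\Psi$ over all nonempty sets of arguments. Each derivative of $\Psi$ is bounded on the compact convex set $\mathcal B^L$. So the difference in two arguments is $\Psi_{ab}[\Delta_a,\Delta_b]$ up to the stated error. A difference in three or more arguments is $O(\|\Delta_a\|\|\Delta_b\|\|\Delta_c\|)$ for distinct $a,b,c$, which is also within that error.

We bound the expectations of the three parts of (A.6) in turn.

*The error term.* Unless both $y_a$ and $y_b$ lie in $Q$, we have $\|\Delta_a\|^2\|\Delta_b\|\le\tau(\|\Delta_a\|^2+\|\Delta_b\|^2)$. By (A.5), the error term has expectation $O(\tau\delta)$.

*The terms $D_t$.* The linear part of $D_t$ has mean zero. If $y_t\in Q$, the rest of $D_t$ is nonpositive, by concavity. If $y_t\notin Q$, it is $\frac12\Psi_{tt}[\Delta_t,\Delta_t]+O(\tau\|\Delta_t\|^2)$. As $\Psi_{tt}$ is negative semidefinite, Jensen's inequality gives

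$$ED_t\le\tfrac12E\,\Psi_{tt}[\phi_t',\phi_t']+O(\tau\delta)\le\tfrac12E\,\Psi_{tt}[G\phi_t',G\phi_t']+O(\tau\delta).$$

*The pair terms.* In an unlinked column these have mean zero. Their expectation is therefore $\frac1dE\,\Psi_{ab}[G\phi_a,G\phi_b]$, taken over the source. By (A.5), $\|G\phi_t-G\phi_t'\|_2=O(\tau\sqrt\delta)$, while $G\phi_t$ and $G\phi_t'$ have norm $O(\sqrt\delta)$. So replacing $\phi$ by $\phi'$ changes the expectation by $O(\tau\delta)$.

Altogether, the expectation of (A.6) is at most

$$\frac12E\Big[\sum_t\Psi_{tt}[G\phi_t',G\phi_t']+\frac1d\sum_{a\ne b}\Psi_{ab}[G\phi_a',G\phi_b']\Big]+O(\tau\delta).$$

By part 3 of Lemma 5.1, the expression in brackets is nonpositive at every source. □
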